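# The Work of a Cartel: A Square-Root Law for Penalties in Principal-Agent Bandit Games

Claude

*Autonomous unpublished manuscript*

**Keywords:** Collaborative Bandits, Free-riding, Collusion, Mechanism Design

## Summary

Krishnamurthy, Agarwal, Subramanian and Nickel deter free-riding in collaborative linear bandits with an exponentially growing penalty. We ask what this growth buys. Against a lone agent, a polynomial penalty would do. Against $k$ agents who share data, polynomially sized penalties can enforce about $\sqrt k$ agents' worth of exploration and no more. A suitable exponential penalty enforces all $k$.

## Contribution(s)

1. Against every polynomially sized penalty that supports honest reporting, about $k$ agents can do the exploration of $\tilde O(d\sqrt k)$ and go unpunished.
   **Context:** One strategy works against all such penalties, however large the honest majority.
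2. A penalty of degree four enforces $\tilde\Omega(\sqrt k)$ workloads, and a joint exponential penalty enforces $k$.
   **Context:** The exponent $1/2$ is therefore exact. The existing mechanism enforces at most one workload.
3. The cartel strategy extends to adaptive protocols with many communication events.
   **Context:** The penalty may be any bounded function of the entire transcript.

## Abstract

A principal who never sees actions or rewards must judge exploration by comparing reports. We determine how much exploration such comparisons can extract from a cartel that pools its data. In dimension $d$, we construct a cartel of about $k$ agents in which only $\tilde O(d\sqrt k)$ members explore. Its members pay essentially nothing under any polynomially sized penalty that spares honest agents and does not reward a unilateral bias. A quartic penalty matches this bound up to logarithms and a factor $d$. Holding every such cartel to even half of its work requires penalties of magnitude $\exp(k^{\Omega(1)})$ for fixed $d$. An exponential penalty on the joint residual holds every proper cartel to all of it.

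## 1 Introduction

In collaborative bandits, $M$ agents divide the cost of exploring a common environment, and each would prefer that the others bear it (Jung et al., 2020). Krishnamurthy et al. address this with two protocols. LsHon prescribes the same arms to everyone. MonPen standardizes the gap between an agent's estimate and that of his peers, and charges roughly $e^{z^2/2}$ for each coordinate $z$. The expected charge is zero for an honest agent and infinite for a lone free-rider.

Such charges are hard to collect. They also look unnecessary, since quadratic peer scores already elicit costly effort from individuals (Cai et al., 2015). Both guarantees, however, assume that agents cannot talk to each other. Agents who can talk may turn one dataset into several plausible reports.

> **Research Question.** *When $k$ agents share their data, how much exploration can a penalty make them do, and how does the answer depend on the size of the penalty?*

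### 1.1 Our contributions

Call the exploration prescribed to one agent a *workload*.

**A. A universal cartel strategy.** Our protocol Blend uses $\tilde O(d\sqrt k)$ workloads and escapes every admissible penalty of polynomial magnitude (Theorem 1). It needs no knowledge of the parameter, and knows only a bound on the penalty's magnitude.

**B. A matching penalty.** QuartPen has polynomial magnitude and deters lone free-riders. It also deters cartels of size $k\le M/2$ that perform fewer than $c\sqrt k/\log M$ workloads (Theorem 2).

**C. The value of exponential growth.** JointPen enforces all $k$ workloads, whereas MonPen is evaded with one (Theorem 3).

**D. Many communication events.** A cartel can stop exploring permanently once its pooled design exceeds $\tilde O(d\sqrt k)$ times an upper bound on one agent's total design (Theorem 4).

**Table 1:** Workloads enforced on cartels of size about $k$, with one communication event.

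| Penalty | Size | Workloads |
|---|---|---|
| MonPen (Krishnamurthy et al.) | exponential | at most $1$ |
| Any admissible penalty | polynomial | $\tilde O(d\sqrt k)$ |
| QuartPen | polynomial | $\tilde\Omega(\sqrt k)$ |
| JointPen | exponential | $k$ |

### 1.2 Related Work

**Strategic data sharing.** Cai et al. (2015), Chen et al. (2023), Dorner et al. (2023) and Clinton et al. (2024) obtain effort or honesty by comparing agents' estimates. Barnea et al. (2026) sustain bandit collaboration without money when actions and rewards are verifiable. These equilibrium guarantees concern unilateral deviations. The power of huge fines on rare Gaussian outcomes goes back to Mirrlees (1999).

**Collusion.** Jurca & Faltings (2009) and Han et al. (2025) bound the coalition sizes that peer prediction withstands when signals are discrete. Song et al. (2026) consider coalitions that bias Gaussian reports. Bara (2026) shows that reports alone cannot always reveal whether evidence was replicated. To our knowledge, none of this work quantifies the data that a coalition can be made to collect.

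**Sample amplification.** From $w$ Gaussian samples one can forge only $O(w/\sqrt d)$ extra samples that fool a verifier who knows the mean (Axelrod et al., 2020). Our cartel turns $w$ samples into about $(w/d)^2$ reports, up to logarithms. It can do so because the principal knows neither the mean nor the membership.

**Borrowed ideas.** We write a shifted Gaussian as a contaminated Gaussian, as in lower bounds for Huber's model (Chen et al., 2018). We express honest play as a mixture of deviations, a standard obstruction in contract theory (Hermalin & Katz, 1991). We cancel real Gaussian noise with imaginary noise, following Stefanski (1989).

## 2 Setting & Preliminaries

**Reports.** Rewards are linear in an unknown $\theta^*\in\mathbb R^d$, with $\mathcal N(0,1)$ noise. Regret per step is at most $2$, the horizon is $T$, and an agent's cost is regret plus penalty.

Until Theorem 4 there is one communication event, as in Theorem 3 of Krishnamurthy et al. Before it, each of $M\ge2$ agents is asked to play a fixed arm sequence with design matrix $V\succ0$. Each reports his least-squares estimate and receives the others' aggregate statistics. After multiplication by $V^{1/2}$, honest reports are independent vectors
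$$x_j\sim\mathcal N(\mu,I_d),\qquad \mu=V^{1/2}\theta^*.$$

**Penalties.** Agent $a$ pays $P_a(x_1,\dots,x_M)\in\mathbb R$. This function may be asymmetric, may include rebates, and may be an average over the principal's secret coins.

**Definition 1 (Admissible penalty).** *A penalty is admissible at $\mu$ if the following hold for every agent $a$ and every parameter $\nu$ with $|\nu-\mu|\le1$.*

1. *If everyone is honest, $a$'s expected penalty is at most $0$.*
2. *If $a$ alone adds a constant vector of norm at most $1$ to his report, his expected penalty does not fall.*

Item 1 is a normalization: subtract an upper bound on the honest charge. Item 2 holds whenever honesty is a Nash equilibrium at these parameters, because an agent's report does not affect his own regret.

**Definition 2 (Magnitude).** *Suppose $|P_a(x)|\le B(1+\sum_j|x_j-\mu|^2)^m$ for all $a$ and $x$, where $B\ge1$ and $m\ge0$ is an integer. Then the penalty has magnitude at most $\Gamma=B(1+4mMd)^m$.*

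A penalty capped at $B$ has magnitude at most $B$. "Polynomial" means $\Gamma=\mathrm{poly}(M,d,T)$.

**Definition 3 (Cartel).** *A cartel $C$ fixes arms with an invertible total design $V_C$. It computes the pooled estimate $\hat\mu\sim\mathcal N(\mu,\Sigma)$, where $\Sigma=V^{1/2}V_C^{-1}V^{1/2}$. Member $j$ reports $\hat\mu+J_j$. The offsets $(J_j)$ may have any joint law independent of $\hat\mu$ and of the outsiders, who are honest. The cartel's workload is $d/\operatorname{tr}\Sigma$.*

The design $V_C=wV$ has workload $w$. Honest play is a special case of the definition. So is a lone agent who under-explores and adds a constant bias.

## 3 Our Algorithm and Mechanisms

### 3.1 Cartel Protocol

Fix $k$ and let $p=k/M$. For $z\in\mathbb C^d$ and $u\in\mathbb R^d$, write $z\cdot u$ for the bilinear product and $|z|$ for the Hermitian norm. Define
$$e_z(u)=e^{-z\cdot u-z\cdot z/2},\qquad \ell_z=\frac{e_{(1-p)z}-(1-p)e_z}{p},\qquad \Lambda_z\big((u_j)_{j\in C}\big)=\prod_{j\in C}\ell_z(u_j).$$
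Let $\gamma$ be the standard Gaussian measure on $(\mathbb R^d)^C$.

**Algorithm 1: Blend**, with parameters $k,s,w$ and $\rho^2=8(d+s)/w$.

1. Choose $w$ members uniformly at random to explore. Let $\hat\mu$ be the average of their estimates.
2. Draw independent $N\sim\mathcal N(0,I/w)$ and $N'\sim\mathcal N(0,2I/w)$. Set $\zeta=2N+iN'$.
3. If $|\zeta|\le2\rho$, set $K_\zeta=(\operatorname{Re}\Lambda_\zeta)_+\big/\int(\operatorname{Re}\Lambda_\zeta)_+\,d\gamma$. Otherwise set $K_\zeta=1$.
4. Draw $(u_j)_{j\in C}$ from $K_\zeta\,d\gamma$. Member $j$ reports $\hat\mu+N+u_j$.

### 3.2 Principal Protocols

Let $\bar x$ be the average report, and put
$$R_a=x_a-\bar x,\qquad S_a=R_aR_a^\top-(1-\tfrac1M)I,\qquad S=\sum_aS_a,\qquad Q=\sum_a|R_a|^2.$$

**QuartPen.** Let $L=1000Md^2$, $h=\sqrt d+\sqrt{2\log L}$ and $\lambda=2\sqrt M\,h+h^2$. For a scale $A\ge1$, charge
$$P_a=A\big(\operatorname{tr}(S_aS)+L\,\mathbf 1\{\lambda_{\max}(S)>\lambda\}-c_0\big),$$
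where $c_0$ makes the honest expectation zero. We call the indicated event the *alarm*.

**JointPen.** Let $f(Q)=e^{Q/2}(1+Q)^{-Md}$. For $\delta>0$, charge every agent
$$P_a=\delta\left(\frac{f(Q)}{\mathbb E f(\chi^2_{(M-1)d})}-1\right).$$
This applies MonPen's device of a barely convergent integral to all residuals at once.

## 4 Results and Discussion

A *random $k$-cartel* contains each agent independently with probability $k/M$, conditioned on $k/2\le|C|\le2k$.

**Theorem 1 (Square-root law).** *Let $\delta\in(0,1]$ and $\Gamma\ge1$. Put*
$$s=2\log(20\Gamma/\delta),\qquad w=\big\lceil200\,s(d+s)\sqrt k\,\big\rceil,$$
*and suppose the integer $k$ satisfies $4w\le k\le M/4$. Let a random $k$-cartel run Blend. Then for every $\mu$, every penalty admissible at $\mu$ with magnitude at most $\Gamma$, and every agent $a$,*
$$\mathbb E[P_a\mid a\in C]\le\delta.$$

Summing over $a$ shows that some fixed cartel also pays at most $\delta$ per member on average.

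**Corollary 1 (Large penalties are necessary).** *Let $k\le M/4$. Suppose an admissible penalty charges more than $1$ per member to every cartel of size in $[k/2,2k]$ that does at most half of its work. Then*
$$\log(20\Gamma)=\Omega\big(\min\{k^{1/4},\sqrt k/d\}\big).$$

Indeed, with $\delta=1$ the condition $4w\le k$ must fail.

To express the gain as a cost, let $r_1$ and $r_2$ be an honest agent's expected regrets before and after the event. Suppose that later play depends on the data only through $\bar x$, as in LsHon. Suppose also that idling incurs no regret, as in the robustness experiment of Krishnamurthy et al.

**Corollary 2 (Cost of membership).** *In Theorem 1, a member can achieve expected cost at most*
$$\frac{2w}{k}\,r_1+e^{8k(d+\log T)/M}\,r_2+2+\delta.$$

So when $s^2(d+s)^2\ll k\ll M/(d+\log T)$, members shed almost all of their exploration cost and keep almost all the benefit of collaboration.

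The next result shows that the square root cannot be improved.

**Theorem 2 (Matching penalty).** *QuartPen is admissible at every $\mu$ and has magnitude $O(AM^3d^4)$. Conditionally on any values of the offsets:*

1. *A lone agent with design $V_C\preceq V$ pays at least $\frac{Ad}{2}(\operatorname{tr}\Sigma-d)$ in expectation.*
2. *A cartel of size $k\le M/2$ pays at least $2Ad^2$ per member in expectation if its workload is at most*
$$\min\Big\{\frac{\sqrt k}{10},\frac{Md}{8\lambda}\Big\}=\Omega\Big(\min\Big\{\sqrt k,\frac{\sqrt M}{\log M}\Big\}\Big).$$

For example, suppose every prescribed arm $\alpha$ has $\alpha^\top V^{-1}\alpha\ge\varepsilon$, and take $A=4T/\varepsilon$. Skipping a pull raises $\operatorname{tr}\Sigma$ by at least $\varepsilon$. A lone skipper, or a cartel below the threshold, then pays at least the largest possible regret $2T$ per member.

**Theorem 3 (Exponential penalties).** *Let $1\le k<M$.*

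1. *JointPen is admissible at every $\mu$ and is bounded below by $-\delta$. Every cartel of size $k$ with $V_C\not\succeq kV$ has infinite expected penalty.*
2. *Under MonPen, a cartel of size $k$ with workload $1$ can give every member expected penalty $0$.*

**Many communication events.** Now let phase $i$ prescribe a common design increment $D_i$, determined by earlier reports. An honest agent $j$ reports, up to an invertible transformation, his fresh statistic $y_{j,i}\sim\mathcal N(D_i\theta^*,D_i)$. LsHon has this form for any fixed sequence of action sets.

Suppose that $\sum_iD_i\preceq\bar V$ always holds, where $\bar V\succ0$. For arms in the unit ball, $\bar V=TI$ works. Change coordinates so that $\bar V=I$ and the parameter is $\mu$. In Definition 1, a bias $v$ now means reporting $y_{a,i}+D_iv$ at every event.

**Theorem 4 (Early retirement).** *Let the total penalty be any admissible function of the transcript with $|P_a|\le\Gamma$. Take $s,w,k$ as in Theorem 1. A random $k$-cartel can ensure $\mathbb E[P_a\mid a\in C]\le\delta$ for every $a$, while collecting no data after the first event at which the cumulative prescribed design per agent dominates $(4w/k)\bar V$.*

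If the design grows in proportion to $(t/T)\bar V$, this threshold is reached after an $\tilde O(d/\sqrt k)$ fraction of the horizon.

### 4.1 Proof sketches

**Theorem 1.** Members share an unknown error $W$ of order $w^{-1/2}$ per coordinate. Suppose that they could report from the signed density
$$q_W(x)=\frac{\varphi(x-pW)-(1-p)\varphi(x)}{p},$$
where $\varphi$ is the standard Gaussian density and $\mu=0$. Mixed with the honest agents, they would form an exactly honest population at parameter $pW$. Admissibility then implies that membership costs nothing.

The cartel does not know $W$, but $\zeta$ gives it an unbiased estimate of the required joint density of offsets. Each factor of that estimate differs from $1$ by order $1/w$. The product is therefore positive with overwhelming probability once $\sqrt k/w$ is small.

**Theorem 2.** The shared error contributes about $kWW^\top$ to the cartel's scatter matrix. Offsets can cancel the mean of this term but not its fluctuation. That fluctuation has variance of order $k^2/w^2$, against $k$ for honest agents. QuartPen charges the cartel for this variance without knowing who belongs to it.

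## 5 Conclusion

Moderate penalties can make each agent work, but they can make $k$ communicating agents do only about $\sqrt k$ workloads. Superpolynomial penalties are necessary to close the gap, and an exponential one is sufficient. The sharp dependence on $d$ remains open, as does the exact magnitude required in Corollary 1.

## References

- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.
- B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020.
- M. Bara. Epistemic Sybil resistance: Multiplying AI agents without multiplying evidence. arXiv:2609.01873, 2026.
- I. Barnea, O. Schlisselberg, Y. Mansour. Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145, 2026.
- Y. Cai, C. Daskalakis, C. Papadimitriou. Optimum statistical estimation with strategic data sources. *COLT*, 2015.
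- M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.
- Y. Chen, X. Zhu, K. Kandasamy. Mechanism design for collaborative normal mean estimation. *NeurIPS*, 2023.
- A. Clinton, Y. Chen, X. Zhu, K. Kandasamy. Collaborative mean estimation among heterogeneous strategic agents. arXiv:2407.15881, 2024.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- F. Dorner, N. Konstantinov, G. Pashaliev, M. Vechev. Incentivizing honesty among competitors in collaborative learning and optimization. *NeurIPS*, 2023.
- Q. Han, G. Schoenebeck, B. Tao, L. Xia. Strong equilibria in Bayesian games with bounded group size. arXiv:2502.00260, 2025.
- B. Hermalin, M. Katz. Moral hazard and verifiability. *Econometrica*, 1991.
- C. Jung, S. Kannan, N. Lutz. Quantifying the burden of exploration and the unfairness of free riding. *SODA*, 2020.
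- R. Jurca, B. Faltings. Mechanisms for making crowds truthful. *JAIR*, 2009.
- R. Krishnamurthy, A. Agarwal, L. Subramanian, M. Nickel. Collaborative learning under strategic behavior: Mechanisms for eliciting feedback in principal-agent bandit games.
- J. Mirrlees. The theory of moral hazard and unobservable behaviour: Part I. *Rev. Econ. Stud.*, 1999.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- J. Song, T. Rolandi, A. Novocky, E. Biffis, W. Knottenbelt. Manipulation-resistant oracles via continuous peer prediction. arXiv:2610.35888, 2026.
- L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement-error models. *Comm. Statist. Theory Methods*, 1989.

# Supplementary Materials

## A Technical Lemmas

We use three published results.

- **Hypercontractivity (Nelson, 1973).** Let $f=\sum_rf_r$ be the Hermite decomposition of a complex function of a standard Gaussian vector. For $s\ge2$, $\|f\|_s^2\le\sum_r(s-1)^r\|f_r\|_2^2$.
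- **Anderson (1955).** Translating a centered Gaussian vector cannot increase the probability of a symmetric convex set.
- **Davidson & Szarek (2001).** An $m\times d$ standard Gaussian matrix has operator norm above $\sqrt m+\sqrt d+t$ with probability at most $e^{-t^2/2}$.

Markov's inequality applied to $e^{\chi^2/4}$ also gives
$$\Pr\{\chi^2_m>4(d+t)\}\le e^{-t}\qquad\text{for }m\le2d.\tag{1}$$

**Lemma 1.** *A centered polynomial $f$ of degree at most two in Gaussian variables satisfies $\Pr\{f\ge0\}\ge1/324$.*

*Proof.* Assume $f\ne0$. Hypercontractivity gives $\|f\|_4\le3\|f\|_2$. By Hölder's inequality, $\|f\|_1\ge\|f\|_2^3/\|f\|_4^2\ge\|f\|_2/9$. Finally, $\|f\|_1=2\mathbb Ef_+\le2\|f\|_2\Pr\{f\ge0\}^{1/2}$. □

**Lemma 2.** *Let $n=|C|$ and $s\ge2$, and take norms under $\gamma$.*

1. *If $|z|\le1$, then $\|\Lambda_z\|_2\le e^{n|z|^4}$.*
2. *If $n\le2k$ and $s|z|^2\le1/(6\sqrt k)$, then the normalized positive part $K_z$ of $\operatorname{Re}\Lambda_z$ satisfies $\|K_z\|_2\le2$ and $\|K_z-\operatorname{Re}\Lambda_z\|_2\le3e^{-s/2}$.*

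*Proof.* The degree-$r$ Hermite component of $e_z$ is homogeneous of degree $r$ in $z$ and has squared norm $|z|^{2r}/r!$. In $\ell_z$ it is multiplied by
$$c_r=\frac{(1-p)^r-(1-p)}{p}.$$
This multiplier equals $1$ at $r=0$ and vanishes at $r=1$. For $r\ge2$, $|c_r|\le r-1$.

We have $\sum_{r\ge2}(r-1)^2/r!=e-1<2$, and Hermite degrees add across independent factors. Hence, whenever $0\le t|z|^2\le1$,
$$\sum_rt^r\|(\Lambda_z)_r\|_2^2\le(1+2t^2|z|^4)^n\le e^{2nt^2|z|^4}.$$
Taking $t=1$ proves Item 1.

For Item 2, take $t=s$. Hypercontractivity gives $\|\Lambda_z-1\|_s^2\le e^{1/9}-1<e^{-2}$. Put $F=\operatorname{Re}\Lambda_z$, so that $\mathbb EF=1$ and $\|F\|_2\le2$. Pointwise, $F_-\le|F-1|^{s/2}$. Therefore
$$\eta:=\mathbb EF_-\le\|F_-\|_2\le e^{-s/2}.$$
Both claims now follow from $K_z=F_+/(1+\eta)$ and $K_z-F=(F_--\eta F)/(1+\eta)$. □

## B Proof of Theorem 1

**Proof outline.** We prove an exact inequality for the signed densities $q_W$. We then show that Blend approximates them, and finally condition on the cartel's size.

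Translate so that $\mu=0$, and fix $a$. Let $\pi$ be the law of a set that contains $a$ and contains each other agent independently with probability $p$. Call $C$ *good* if $k/2\le|C|\le2k$. The law of a random $k$-cartel given $a\in C$ is $\pi$ conditioned on being good.

Let $g_C(W,u)$ be $a$'s expected penalty when members report $W+u_j$ and outsiders are honest. Inner products and norms below are taken over $u\sim\gamma$.

In Blend, $W=\hat\mu+N\sim\mathcal N(0,2I/w)$. If $u\sim\gamma$ is independent of $W$, each coordinate of each report is a centered Gaussian with variance at most $2$. For $m\ge1$, its square has $L^{2m}$ norm at most $4m$. Jensen's and Minkowski's inequalities give
$$\mathbb E_W\|g_C(W,\cdot)\|_2^2\le\Gamma^2,\tag{2}$$
which is immediate when $m=0$.

**Step 1: An exact inequality.** Fix a real $W$ with $|W|\le1$. Direct substitution gives
$$\varphi(u)\ell_W(u)=q_W(W+u),\qquad p\,q_W(x)+(1-p)\varphi(x)=\varphi(x-pW).$$
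Averaging over the independent memberships, we obtain
$$\sum_C\pi(C)\langle g_C(W,\cdot),\Lambda_W\rangle=\int P_a(x)\,q_W(x_a)\prod_{j\ne a}\varphi(x_j-pW)\,dx=\frac{\Pi_{\rm hon}-(1-p)\Pi_{\rm bias}}{p}.$$
Here $\Pi_{\rm hon}$ is $a$'s expected penalty under honest play at parameter $pW$. The quantity $\Pi_{\rm bias}$ is his expected penalty at that parameter when he alone adds the bias $-pW$.

Admissibility gives $\Pi_{\rm bias}\ge\Pi_{\rm hon}$ and $\Pi_{\rm hon}\le0$. So the displayed expression is at most $0$. Define
$$I_C=\mathbb E_W\big[\mathbf 1\{|W|\le\rho\}\langle g_C(W,\cdot),\Lambda_W\rangle\big].$$
Since $\rho\le1$,
$$\sum_C\pi(C)I_C\le0.\tag{3}$$

**Step 2: Blend approximates the signed law.** Let $C$ be good, and put $\Xi=(N-\hat\mu)+iN'$. Then $\zeta=W+\Xi$.

The vectors $N$ and $\hat\mu$ are independent Gaussians with equal covariance, so $\Xi$ is independent of $W$. Its real and imaginary parts are independent $\mathcal N(0,2I/w)$ vectors. Its law is therefore invariant under multiplication by unit complex numbers.

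The function $t\mapsto\Lambda_{W+t\Xi}(u)$ is entire. Its mean value over $|t|=1$ is $\Lambda_W(u)$, and hence
$$\mathbb E\big[\mathbf 1\{|\Xi|\le\rho\}\Lambda_\zeta(u)\mid W\big]=\omega\,\Lambda_W(u),\qquad \omega:=\Pr\{|\Xi|\le\rho\}.\tag{4}$$

Let $\mathcal E=\{|W|\le\rho,\ |\Xi|\le\rho\}$. By (1), $\Pr(\mathcal E^c)\le2e^{-s}$. Whenever $|\zeta|\le2\rho$, which holds on $\mathcal E$,
$$s|\zeta|^2\le\frac{32s(d+s)}{w}\le\frac1{6\sqrt k},$$
so Lemma 2 applies. In particular, $\|K_\zeta\|_2\le2$ for every $\zeta$.

The actual expected penalty is $\mathbb E[P_a\mid C]=\mathbb E\langle g_C(W,\cdot),K_\zeta\rangle$. By (2) and Cauchy–Schwarz, the event $\mathcal E^c$ contributes at most $2\sqrt2\,\Gamma e^{-s/2}$. On $\mathcal E$, replacing $K_\zeta$ by $\operatorname{Re}\Lambda_\zeta$ changes the value by at most $3\Gamma e^{-s/2}$. Now apply (4), with Fubini's theorem justified by (2) and Lemma 2. This gives
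$$\mathbb E[P_a\mid C]\le\omega I_C+6\Gamma e^{-s/2}.\tag{5}$$

**Step 3: Conditioning on size.** Under $\pi$, $|C|=1+\mathrm{Bin}(M-1,p)$. Chernoff's bounds give $\pi(\text{not good})\le2e^{-k/8}\le1/2$.

Since $\rho^4\le1/(100k)$, Lemma 2 and (2) give $|I_C|\le\Gamma e^{|C|/(100k)}$ for every $C$. The binomial moment generating function gives $\mathbb E_\pi e^{|C|/(50k)}\le2$. By Cauchy–Schwarz and $k\ge4w\ge8s$,
$$\sum_{C\text{ not good}}\pi(C)|I_C|\le2\Gamma e^{-k/16}\le2\Gamma e^{-s/2}.$$
Combining this with (3) and (5),
$$\sum_{C\text{ good}}\pi(C)\,\mathbb E[P_a\mid C]\le8\Gamma e^{-s/2}=0.4\,\delta.$$
Dividing by $\pi(\text{good})\ge1/2$ proves the theorem. □

**Proof of Corollary 2.** A member explores with probability at most $2w/k$. After the event, members subtract the cartel's reports from the aggregate and use the outsiders' average in place of $\bar x$.

The error $y$ of this average has law $\mathcal N(0,I/M')$, where $M'=M-|C|\ge M/2$. Its density relative to $\mathcal N(0,I/M)$ is at most $e^{k|y|^2}$. By (1), $|y|^2\le8(d+\log T)/M$ except with probability $1/T$. Regret lies in $[0,2T]$, so the later regret is at most $e^{8k(d+\log T)/M}r_2+2$. □

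## C Proof of Theorem 2

**Honest play and magnitude.** Under honest play, $S+(M-1)I$ is a standard Wishart matrix with $M-1$ degrees of freedom. By symmetry,
$$\mathbb E\operatorname{tr}(S_aS)=\tfrac1M\mathbb E\|S\|_F^2=(1-\tfrac1M)d(d+1).$$
The Davidson–Szarek bound shows that the alarm has probability at most $1/L$. Hence $0\le c_0\le3d^2$.

Also $|\operatorname{tr}(S_aS)|\le Md(1+Q)^2$ and $Q\le\sum_j|x_j-\mu|^2$. Definition 2 therefore holds with $m=2$ and $B=1004AMd^2$. The asymptotic form of the threshold follows from $\lambda\le3\sqrt M\,h^2$ and $h^2=O(d\log M)$.

**A decomposition.** Fix a cartel of size $k$, condition on its offsets, and let $p=k/M$. Write $\bar x_C$ and $\bar x_O$ for the averages of members and outsiders. Put
$$F=\sum_{j\in C}(x_j-\bar x_C)(x_j-\bar x_C)^\top-(k-1)I,\qquad \Delta=\sqrt{k(1-p)}\,(\bar x_C-\bar x_O).$$
The matrix $F$ is deterministic, and $F\succeq-kI$. For some vector $b$,
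$$\Delta\sim\mathcal N(b,\Theta),\qquad \Theta=k(1-p)\Sigma+pI.\tag{6}$$
Let $Y=\Delta\Delta^\top-I$. The within-group and between-group decomposition of scatter gives
$$\sum_{a\in C}S_a=F+(1-p)Y,\qquad S=F+Y+O,\tag{7}$$
where $O$ is the outsiders' centered scatter matrix. It has mean zero and is independent of $\Delta$.

Write $\bar Y=\mathbb EY$, $H=F+\bar Y=\mathbb ES$ and $t=\operatorname{tr}\Theta$. With the Frobenius inner product,
$$\Psi:=\sum_{a\in C}\mathbb E\operatorname{tr}(S_aS)=\langle H-p\bar Y,H\rangle+(1-p)v.\tag{8}$$
Here Gaussian fourth moments give
$$v=\mathbb E\|Y-\bar Y\|_F^2=t^2+\operatorname{tr}\Theta^2+2|b|^2t+2b^\top\Theta b.$$

**Item 1.** For $k=1$ we have $F=0$. The first term of (8) is then $(1-p)\|\bar Y\|_F^2\ge0$, and it vanishes under honesty.

Since $\Sigma\succeq I$, we have $\Theta\succeq I$ and $v\ge t^2+d$. Under honesty, $v=d^2+d$. Thus $\Psi$ exceeds its honest value by at least
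$$(1-p)(t^2-d^2)\ge2d(1-p)^2(\operatorname{tr}\Sigma-d)\ge\tfrac d2(\operatorname{tr}\Sigma-d).$$

The set of report profiles with no alarm is convex, symmetric and invariant under common shifts. The deviator's report is distributed as an honest report plus independent noise. By Anderson's inequality, the alarm probability does not fall. This proves Item 1, and the case $\Sigma=I$ proves admissibility.

**Item 2.** Let $w$ be the workload. Since $p\le1/2$, (6) and the hypothesis give
$$t\ge\frac{kd}{2w}\ge\max\{5d\sqrt k,\ 4p\lambda\}.$$

*Case 1: $\lambda_{\max}(H)\le\lambda$.* The matrix $\bar Y+I$ is positive semidefinite with trace $|b|^2+t$. Hence
$$\langle H-p\bar Y,H\rangle=\|H\|_F^2+p\operatorname{tr}H-p\langle\bar Y+I,H\rangle\ge-\frac d{16}-p\lambda(|b|^2+t).$$
Also $(1-p)v\ge t^2/2+|b|^2t$. Therefore $\Psi\ge t^2/4-d/16\ge6kd^2$. The cartel's total expected penalty is at least $A(\Psi-kc_0)\ge3Akd^2$.

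*Case 2: $\lambda_{\max}(H)>\lambda$.* Let $e$ be a top unit eigenvector of $H$. Lemma 1, applied to $e^\top(S-H)e$, shows that the alarm has probability at least $1/324$.

Choose an orthonormal basis in which $\bar Y$ is diagonal, with entries $y_i\ge-1$. Off-diagonal entries contribute squares to $\langle H-p\bar Y,H\rangle$, so
$$\Psi\ge\sum_i\big(F_{ii}+(1-p)y_i\big)\big(F_{ii}+y_i\big).$$
If $y_i\ge2k$, both factors are nonnegative. Otherwise their product is at least $-p^2y_i^2/4\ge-k^2/4$. The total expected penalty is thus at least
$$A\Big(\frac{kL}{324}-\frac{dk^2}4-3kd^2\Big)\ge Akd^2\Big(3M-\frac M8-3\Big)\ge2Akd^2.\qquad\square$$

## D Proof of Theorem 3

**Item 1.** Under honesty, $Q\sim\chi^2_{(M-1)d}$. The normalizing constant is finite because
$$\int_0^\infty Q^{(M-1)d/2-1}(1+Q)^{-Md}\,dQ<\infty.$$
So the honest mean is zero, and $P_a\ge-\delta$ since $f\ge0$.

Equations (6) and (7) hold for every $k<M$. If $V_C\not\succeq kV$, then $\Sigma$ has an eigenvalue above $1/k$. Hence $\Theta$ has an eigenvalue $\sigma^2>1$.

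Condition on the offsets, on $O$, and on the components of $\Delta$ along the other eigenvectors. Then $Q=c+y^2$, with $c\ge0$ constant and $y$ Gaussian of variance $\sigma^2$. The expectation of $e^{y^2/2}(1+c+y^2)^{-Md}$ is infinite, whatever the mean of $y$.

For a lone agent with the honest design and a nonzero constant bias, $\Theta=I$ and $b\ne0$. Along the direction of $b$, the integrand is a positive multiple of $e^{|b|y}$ divided by a polynomial. The expectation is again infinite, so JointPen is admissible.

**Item 2.** In our coordinates, MonPen charges a function of
$$z_a=\sqrt{\tfrac{M-1}M}\Big(x_a-\tfrac1{M-1}\sum_{j\ne a}x_j\Big).$$
The charge has mean zero when $z_a\sim\mathcal N(0,I)$ (Krishnamurthy et al., proof of Claim 12). If every member copies one honest estimate, each member's $z_a$ is a centered Gaussian with covariance
$$\frac{(M-k)(M-k+1)}{M(M-1)}I\preceq I.$$
A common independent Gaussian offset raises this covariance to exactly $I$. □

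## E Proof of Theorem 4

Call a sequence of reports a *$\nu$-stream* if its $i$-th term is $\mathcal N(D_i\nu,D_i)$ given the past.

**Step 1: Reduction to one event.** Let $G_i=I-\sum_{l<i}D_l$, so that $D_i\preceq G_i$. An *$x$-bridge* reports
$$y_i=D_iG_i^\dagger\Big(x-\sum_{l<i}y_l\Big)+\big(D_i-D_iG_i^\dagger D_i\big)^{1/2}g_i,$$
where the $g_i$ are fresh standard Gaussian vectors. It uses no future designs. We need two properties.

(a) Adding $D_iv$ to each report of an $x$-bridge gives an $(x+v)$-bridge. This follows from $D_iG_i^\dagger G_i=D_i$.

(b) A bridge to an independent endpoint $x\sim\mathcal N(\nu,I)$ is a $\nu$-stream. Inductively, the remainder $x-\sum_{l<i}y_l$ is $\mathcal N(G_i\nu,G_i)$ given the past. Computing covariances shows that $y_i$ and the next remainder are then independent, with laws $\mathcal N(D_i\nu,D_i)$ and $\mathcal N(G_{i+1}\nu,G_{i+1})$. The induction applies jointly to independent agents and permits adaptive $D_i$.

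Let $\bar P_a(x_1,\dots,x_M)$ be $a$'s expected penalty when each agent $j$ runs an independent $x_j$-bridge. By (a) and (b), $\bar P$ is an admissible one-event penalty bounded by $\Gamma$.

By Theorem 1, it suffices for members to run independent bridges to $\mu+E+J_j$. Here $E\sim\mathcal N(0,I/w)$, and the $J_j=N+u_j$ are Blend's offsets. They are independent of $E$ and can be drawn in advance.

**Step 2: Reduction to one aggregate stream.** Let $n=|C|\ge2w$ and define $\kappa$ by $1/\kappa=1/w-1/n$. Then $\kappa\le2w$. Draw $E'\sim\mathcal N(0,I/\kappa)$.

Suppose the cartel can generate the sum $(Y_i)$ of $n$ independent $(\mu+E')$-streams. It simulates independent $0$-bridges $\beta_j$, with average $\bar\beta$. Member $j$ reports
$$Y_i/n+D_iJ_j+\beta_{j,i}-\bar\beta_i.$$

By (a) and (b), we may represent $Y_i/n$ as $D_i(\mu+E'+\bar\xi)+\bar\beta'_i$. Here $\bar\xi\sim\mathcal N(0,I/n)$, and $\bar\beta'$ is the average of $n$ further independent $0$-bridges. Put $E=E'+\bar\xi\sim\mathcal N(0,I/w)$.

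Given the designs, a $0$-bridge is linear in its innovations. So $\beta_j-\bar\beta+\bar\beta'$ is the $0$-bridge with innovations $g_{j,i}-\bar g_i+\bar g'_i$. These innovations are again independent standard Gaussians. The members therefore run exactly the bridges required by Step 1.

**Step 3: Generating the stream.** Initially all members explore. They obtain $Y_i$ by adding $nD_iE'$ to the sum of their true statistics.

At the stopping event in the theorem, let $U=n\sum_lD_l$ and $Y=\sum_lY_l$, summing over the completed phases. Then $U\succeq2wI\succeq\kappa I$.

Let $\mathcal F$ be generated by the transcript so far, the offsets and the simulated bridges. Adaptive designs and stopping do not alter the Gaussian likelihood of $E'$. Therefore
$$E'\mid\mathcal F\ \sim\ \mathcal N\big((U+\kappa I)^{-1}(Y-U\mu),\ (U+\kappa I)^{-1}\big).$$
With a fresh standard Gaussian vector $g$, the cartel computes
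$$\nu'=U^{-1}(Y-\kappa E')+(U+\kappa I)^{-1/2}(I-\kappa^2U^{-2})^{1/2}g.$$
This formula does not involve $\mu$. Given $\mathcal F$, the vector $\nu'$ is Gaussian with mean $(U+\kappa I)^{-1}(Y+\kappa\mu)$ and covariance $(U+\kappa I)^{-1}$. That is exactly the conditional law of $\mu+E'$.

The cartel can therefore generate all later $Y_i$ from simulated $\nu'$-streams. The law of the transcript is unchanged, and no further data are needed. □

## F Limitations

**Limitations of Results.** Theorems 1 and 2 differ by logarithms and a factor $d$. The constants in Theorem 1 are large, so it is an asymptotic statement about large cartels.

Theorems 2 and 3 concern one event and the strategies of Definition 3. They do not cover adaptive designs or shrinkage toward prior knowledge. This restriction does not weaken Theorem 1, whose strategy lies within that class.

In Theorem 4, admissibility is an assumption on the penalty. It need not follow from Nash equilibrium, because a bias can also affect later regret. That theorem yields no savings if the design stays far below $\bar V$ in some direction.

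**Limitations of Setting.** Noise is Gaussian with known variance, incentives are monetary, and cartel members trust one another. The principal has no trusted source of data.
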